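\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tm}{\tilde m}

\title[Universal consistency of the directional KeRF]{Universal consistency
of the directional KeRF: a threshold at dimension two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A simplified directional tree is a histogram on a random dyadic grid, and it
is consistent for every distribution. We ask whether this property survives
when such trees are pooled into a KeRF (Kernel Random Forest). In dimension
$d\ge2$, with the depth prescribed in advance, it survives exactly when the
number of trees stays bounded. With the depth selected from the data, the
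infinite KeRF is universally consistent exactly when $d\le2$. The planar case
follows from a maximal inequality of Kakeya type, valid for every measure. For
$d\ge3$ we construct one noiseless problem on which all depths fail at once.
The same statements hold for the centered KeRF.
\end{abstract}

\maketitle

\noindent\textbf{Index Terms.} \emph{Kernel random forests, universal
consistency, depth selection, multiparameter martingales, Kakeya estimates.}

\section{Introduction}

The random forest of Breiman \cite{Br} predicts by averaging the outputs of
many randomized trees. Much of its theory concerns models whose trees are
grown independently of the data. The best known is the centered forest, whose
rate of convergence was studied by Biau \cite{Bi} and Klusowski \cite{Kl}.
More recently, Neumeyer, Rabe and Trabs \cite{NRT} constructed confidence
bands for it, for features with a density bounded above and below.

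A basic requirement for a non-parametric method is consistency without any
assumption on the law of the features. In 1977 Stone \cite{St} showed that
such \emph{universal consistency} is possible. Histograms and the usual
Nadaraya--Watson estimators have this property \cite[Chapters 4, 5]{GKKW}.
Biau, Devroye and Lugosi \cite{BDL} showed that averaging preserves
consistency, and obtained universally consistent forests in this way. They
also gave counterexamples for certain data-dependent trees.

In 2016 Scornet \cite{Sc} proposed to pool the observations of all the leaves
that contain the query point, and to take a single mean. The resulting KeRF is
a kernel estimator that is unaffected by empty leaves. For uniform features
and a Lipschitz regression function, Scornet proved that the centered KeRF is
consistent. Arnould, Boyer and Scornet \cite{ABS} showed that it can remain so
with one observation per leaf on average, where the ordinary centered forest
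fails.

Iakovidis and Arcozzi \cite{IA} improved the rate in that regime and
introduced the \emph{simplified directional} tree, in which all the nodes of a
generation are cut in the same direction. They proved that it has the same
kernel as the centered tree. A directional tree is a product grid, so their
theorem exhibits the centered KeRF as a combination of ordinary histograms,
with weights that vary from point to point. This suggests a question which, to
our knowledge, has not been considered: \emph{does the KeRF inherit the
universal consistency of these histograms, and if not, can tuning the depth
restore it?}

\subsection{Contributions of the article}

We answer both parts in every dimension $d$. Responses are bounded, $n$ is the
sample size, $k_n$ is the depth and $M_n$ is the number of trees.

\begin{theorem*}
The following holds for the directional and for the centered KeRF.
\begin{enumerate}
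\item Let $d\ge2$, $k_n\to\infty$ and $2^{k_n}/n\to0$. The KeRF is universally
consistent if and only if $\limsup M_n<\infty$.
\item If $d\le2$, the infinite KeRF with depth chosen on a validation sample
is universally consistent.
\item If $d\ge3$, no rule for choosing the depth makes the infinite KeRF
universally consistent, even if the rule knows the distribution.
\end{enumerate}
\end{theorem*}

The failures are severe. On noiseless two-class problems the KeRF predicts the
wrong class with probability close to one, while the ordinary average of the
same trees is consistent.

Averages over all dyadic grids form a $d$-parameter martingale, and the
closest earlier results come from that subject. Dubins and Pitman \cite{DP}
showed that a bounded two-parameter martingale need not converge almost
surely. The counterexample in (1) is of this kind, and it adapts Bohr's
staircase of rectangles (see \cite{Sa}). For (2) we use C\'ordoba's second
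moment argument for the Kakeya problem \cite{Co}, in the form familiar from
the hunter and rabbit game \cite{ARSSV,BPPSW}. For (3), divergence is not
enough. Misleading rectangles must occur at every depth, and they must
outweigh all the others under multinomial weights that vary exponentially. We
arrange this with parity constraints on binary digits, as in additive secret
sharing.

\section{Notation and preliminaries}

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair
$(X,Y)\in[0,1]^d\times[-1,1]$. The law of $X$ is $\mu$, the regression
function is $m(x)=\E(Y\mid X=x)$, and $\|\cdot\|$ is the norm of $L^2(\mu)$.

\begin{definition}
An estimator $m_n$ is \emph{universally consistent} if its risk
$\E\|m_n-m\|^2$ tends to $0$ for every such distribution. A distribution is
\emph{noiseless} if $Y=m(X)\in\{-1,1\}$ almost surely.
\end{definition}

On a noiseless distribution the constant predictor $0$ has risk $1$, and no
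predictor with values in $[-1,1]$ has risk above $4$.

\subsection{Directional and centered trees}

A \emph{shape} is a vector $\kappa\in\N^d$, where $0\in\N$. We write
$|\kappa|=\sum_i\kappa_i$ and order vectors coordinatewise. The shape $\kappa$
\emph{reads} the first $\kappa_i$ binary digits of coordinate $i$, for each
$i$. The cell $A_\kappa(x)$ consists of the points that agree with $x$ on
these digits. Any fixed convention at dyadic rationals will do. Let
$E_\kappa f(x)$ be the $\mu$-average of $f$ over $A_\kappa(x)$. The $E_\kappa$
are orthogonal projections, increasing in $\kappa$, so martingale convergence
along cubes gives
\begin{equation}\label{mart}
\|E_\kappa m-m\|\to0\qquad\text{as }\min_i\kappa_i\to\infty .
\end{equation}

A directional tree of depth $k$ is built in $k$ rounds. In each round one
uniform direction is drawn and all the cells are halved in that direction. Its
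leaves are the cells of a single random shape, with law
\[
p_\kappa=\frac{k!}{\kappa_1!\cdots\kappa_d!}\,d^{-k},\qquad|\kappa|=k .
\]
A centered tree draws a new direction at each node. The leaf of a fixed point
$x$ is again $A_\kappa(x)$ with $\kappa\sim p$.

\subsection{The KeRF estimator}

Let $\pi_\kappa$ be the fraction of $M$ independent directional trees that
have shape $\kappa$. For $M=\infty$ put $\pi_\kappa=p_\kappa$. With $0/0=0$,
the KeRF is
\[
\tm_{n,k,M}(x)=\frac{\sum_{i}Y_iK(x,X_i)}{\sum_{i}K(x,X_i)},\qquad
K(x,z)=\sum_{|\kappa|=k}\pi_\kappa\mathbf 1_{z\in A_\kappa(x)} .
\]
At each fixed $x$ the centered KeRF has the same law as the directional one,
so their risks are equal for every $M$. For $M=\infty$ the two estimators
coincide \cite{IA}. It therefore suffices to treat directional trees.

The population version of the estimator is
\[
T_{k,M}=\sum_{|\kappa|=k}W_\kappa\,E_\kappa m,\quad
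W_\kappa(x)=\frac{\pi_\kappa\,\mu(A_\kappa(x))}{D(x)},\quad
D(x)=\sum_{|\kappa|=k}\pi_\kappa\,\mu(A_\kappa(x)).
\]
We omit the index $M$ when $M=\infty$. The ordinary forest has weights
$\pi_\kappa$ in place of $W_\kappa$. Thus the effect of pooling is to favor
heavy cells.

\section{KeRF with a prescribed depth}

\begin{theorem}\label{T1}
Let $d\ge2$, $k_n\to\infty$ and $M_n\in\{1,2,\dots,\infty\}$.
\begin{itemize}
\item[(a)] If $\limsup M_n<\infty$ and $2^{k_n}/n\to0$, then $\tm_{n,k_n,M_n}$
is universally consistent.
\item[(b)] If $\limsup M_n=\infty$, there is a noiseless distribution with
\[
\limsup_{n\to\infty}\E\|\tm_{n,k_n,M_n}-m\|^2=4 .
\]
\end{itemize}
\end{theorem}

By (a) with one tree and Jensen's inequality, the ordinary forest is
universally consistent at these depths for any number of trees. The failure in
(b) is therefore caused by pooling alone. Part (b) puts no upper bound on
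$k_n$, so it also covers the mean interpolation regime $2^{k_n}\ge n$.

Our counterexamples use singular measures. Some singularity is necessary.

\begin{proposition}\label{P1}
If $X$ has a density, $k_n\to\infty$ and $2^{k_n}/n\to0$, then the risk of
$\tm_{n,k_n,M_n}$ tends to $0$, for every $d$ and every sequence $M_n$.
\end{proposition}

\section{KeRF with a selected depth}

The distribution in Theorem \ref{T1}(b) is designed against a sparse set of
depths, and one may hope that validation avoids them. Let $\hat k$ minimize,
over $0\le k\le n$, the squared prediction error of $\tm_{n,k}$ on an
independent sample of size $n$.

\begin{theorem}\label{T2}
Let $d\le2$. For every distribution and every $\eta>0$,
\begin{equation}\label{sparse}
\sum_{k\ge2:\ \|T_k-m\|>\eta}\frac1{k\log k}<\infty .
\end{equation}
Consequently $\tm_{n,\hat k}$ is universally consistent.
\end{theorem}

In the plane, then, every distribution has good depths, although no sequence
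of depths is good for all distributions. From dimension three on there may be
no good depth at all.

\begin{theorem}\label{T3}
Let $d\ge3$ and $0<\delta<1$. There is a noiseless distribution such that
\[
\liminf_{n\to\infty}\ \E\inf_{k\ge0}\|\tm_{n,k}-m\|^2\ge1-\delta .
\]
For the same distribution and every sequence $k_n\to\infty$ with
$k_n\le\lceil\log_2n\rceil$,
\[
\liminf_{n\to\infty}\ \E\|\tm_{n,k_n}-m\|^2\ge4-\delta .
\]
\end{theorem}

The infimum is inside the expectation. Hence even an oracle that sees both the
sample and $m$ gains almost nothing over predicting $0$. The second statement
implies that the sign of the KeRF is asymptotically correct with probability
at most $\delta/3$.

The threshold has a simple explanation. In the plane, Lemma \ref{L2} below
shows that spoiling all the depths between $N$ and $2N$ uses up an amount of
$\|m\|^2$ of order at least $1/\log N$. These amounts have an infinite sum
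over $N=2^j$. In dimension $d$, we cut such a range into about $J$ pieces and
spoil each piece with a subpopulation of mass somewhat larger than $J^{1-d}$.
The total cost is about $J^{2-d}$, which can be made summable when $d\ge3$.

\section{Conclusions}

Pooling protects a forest against empty leaves, but it lets a few trees with
heavy leaves overrule all the others. With a prescribed depth and unboundedly
many trees, this destroys universal consistency as soon as $d\ge2$. For the
infinite forest, selecting the depth repairs the defect in dimension two and
in no higher dimension. Theorem \ref{T3} does not apply to procedures that
also select the number of trees, since these can fall back on a single tree.

\section{Proofs of theorems}

We first separate the sampling error from the population error.

\begin{lemma}\label{L1}
Conditionally on the trees, for $\mu$-almost every $x$,
\[
\E(\tm_{n,k,M}(x)-T_{k,M}(x))^2\le\frac{32}{nD(x)},\qquad
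\E\,\tm_{n,k,M}(x)^2\le n\sum_{|\kappa|=k}\mu(A_\kappa(x)).
\]
Moreover $\E\|\tm_{n,k,M}-T_{k,M}\|^2\le32\cdot2^k/n$.
\end{lemma}

\begin{proof}
Put $S=\sum_iK(x,X_i)$ and $U=\sum_iK(x,X_i)(Y_i-T_{k,M}(x))$. Then $\E S=nD$
and $\E U=0$. Since $0\le K\le1$, we have $\operatorname{Var}S\le nD$ and
$\E U^2\le4nD$. The event $S<nD/2$ has probability at most $4/(nD)$, and the
squared error on it is at most $4$. Elsewhere the squared error is
$U^2/S^2\le4U^2/(nD)^2$. This gives the first bound. The second holds because
the estimator vanishes when all the cells are empty. Finally, by convexity,
\[
\int\frac{d\mu}{D}\le\sum_\kappa\pi_\kappa\int\frac{\mu(dx)}{\mu(A_\kappa(x))}
\le2^k.\qedhere
\]
\end{proof}

\subsection{Prescribed depth}

\begin{proof}[Proof of Theorem \ref{T1}(a) and Proposition \ref{P1}]
If the trees have shapes $\kappa^1,\dots,\kappa^M$, then
$|T_{k,M}-m|^2\le\sum_t|E_{\kappa^t}m-m|^2$. Under $p$ we have
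$\min_i\kappa_i\to\infty$ in probability. So (a) follows from \eqref{mart} and
Lemma \ref{L1}.

Now let $g$ be a density of $X$, and let $L_\kappa$ denote Lebesgue averaging
over the cells of shape $\kappa$. Then $2^kD=\sum\pi_\kappa L_\kappa g$ and
$2^kDT_{k,M}=\sum\pi_\kappa L_\kappa(mg)$. As $|T_{k,M}|\le1$,
\[
\E\int|T_{k,M}-m|\,g\,dx\le\sum_\kappa p_\kappa
\int\big(|L_\kappa g-g|+|L_\kappa(mg)-mg|\big)\,dx\to0 .
\]
Boundedness and Lemma \ref{L1} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(b)]
We generate the digits of $X$ in independent stages $j=1,2,\dots$, each with
finitely many outcomes. Suppose that the earlier stages have filled the first
$k'$ digits of every coordinate. Let $a>0$ be the least probability of a joint
outcome of those stages.

\emph{Parameters of stage $j$.} For large $k$ put $\nu=\lceil\sqrt k\rceil$
and, for $1\le t\le4^j$,
\[
\lambda^t=(\lceil k/d\rceil+\nu)(1,\dots,1)+4d\nu t\,(1,-1,0,\dots,0).
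\]
Among the shapes with $|\kappa|=k$, let $B_t$ consist of those with
$\kappa\le\lambda^t$, and $B_t^+$ of those with
$\kappa\le\lambda^t+(s,\dots,s)$. Fix $s$ and let $k\to\infty$. By the central
limit theorem, $p(B_t)$ and $p(B_t^+)$ tend to the same limit $c_t>0$. This
limit is the Gaussian measure of a simplex and does not depend on $s$. The
sets $B_t^+$ are eventually disjoint, since a shape in two of them would
satisfy $|\kappa|\le k+d+ds-3d\nu$.

Choose $s>2j$ with $2^{1-s}\le4^{-j}\min_tc_t$. Then choose
$n=n_j\ge2^{j+s}/a$ so that $k=k_n$ and $M=M_n$ are large enough for the
following. The sets $B_t^+$ are disjoint, $k\ge dk'$, and
$k'\le\lambda^t_i\le k-s$ for all $t,i$. In addition, with probability at
least $1-2^{-j}$ the trees satisfy
\begin{equation}\label{trees}
\pi(B_t)\ge c_t/2,\qquad\pi(B_t^+\setminus B_t)\le4^{-j}c_t
\qquad\text{for all }t .
\end{equation}

\emph{The distribution.} Divide the $2^{s-1}$ binary words of length $s$ that
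begin with $1$ into $4^j$ classes of equal size, called types. Stage $j$ fills
the positions in $(k',k]$. With probability $2^{-j}$ it is \emph{blank} and
writes only zeros. Otherwise it draws a uniform word, say of type $t$. It
writes this word in each coordinate $i$ at the positions
$\lambda_i^t+1,\dots,\lambda^t_i+s$, with zeros elsewhere. Almost surely only
finitely many stages are blank. Set $Y=1$ if their number is even and $Y=-1$
if it is odd. Each coordinate of $X$ determines all the outcomes, so the
distribution is noiseless.

\emph{The cells.} A shape with $|\kappa|=k$ reads all the stages before $j$ in
at least one coordinate, and it reads nothing of the stages after $j$. Hence
$A_\kappa(x)$ fixes the earlier outcomes and confines the outcome of stage $j$
to some set $S_\kappa$. The weight $W_\kappa(x)$ is proportional to
$\pi_\kappa\PP(S_\kappa)$.

Let $x$ have no blank stage from $j$ on. This has probability at least
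$1-2^{1-j}$. Let $t$ be the type of its word at stage $j$. A shape outside
$B_{t'}^+$ reads every word of type $t'$ in full in some coordinate, and so
distinguishes that word from all other outcomes. It follows that
$\PP(S_\kappa)\le2^{1-s}$ for $\kappa\notin B_t^+$. It also follows that, for
$\kappa\in B_t$, the set $S_\kappa$ consists exactly of the blank outcome and
the words of type $t$. Under \eqref{trees},
\[
\sum_{\kappa\notin B_t}W_\kappa(x)\le
\frac{4^{-j}c_t+2^{1-s}}{2^{-j}c_t/2}\le4\cdot2^{-j}.
\]
Let $\kappa\in B_t$ and condition on $X\in A_\kappa(x)$. With probability at
least $1-2\cdot2^{-j}$, stage $j$ is blank and no later stage is. In that case
$Y=-m(x)$. Therefore $|T_{k,M}(x)+m(x)|\le12\cdot2^{-j}$.

Finally, $nD(x)\ge na2^{-s}\ge2^j$. Lemma \ref{L1} now gives
$\E\|\tm_{n,k_n,M_n}+m\|^2\to0$ along $n=n_j$. Since $\|m\|=1$, the risk tends
to $4$ along this sequence.
\end{proof}

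\subsection{The plane}

Bounding a maximum by a sum would give a constant of order $N^2$ in the next
lemma. We need the order $N\log N$.

\begin{lemma}\label{L2}
For every probability measure $\mu$ on $[0,1]^2$, every $f\in L^2(\mu)$ and
every $N\ge1$,
\[
\sum_{k=1}^N\Big\|\max_{|\kappa|=k}|E_\kappa f|\Big\|^2\le4C_N\|f\|^2,
\qquad C_N=(2N+1)(5+4\log N).
\]
\end{lemma}

\begin{proof}
Let $U_0$ and $U_1$ be independent and uniform on $[-N,N+1]$ and $[0,1]$,
respectively. Put $a_k=\lfloor U_0+kU_1\rfloor$ and
\[
\Gamma=\{(a_k,k-a_k):1\le k\le N\}\cap\N^2 .
\]
Since $a_{k+1}-a_k\in\{0,1\}$, the set $\Gamma$ is totally ordered. Given
$U_1$, each shape with $1\le|\kappa|\le N$ lies in $\Gamma$ with probability
exactly $1/(2N+1)$. Two given shapes of depths $k<k'$ can both lie in $\Gamma$
only if $U_1$ belongs to a certain interval of length $2/(k'-k)$.

Let $S$ be a nonempty set of such shapes, at most one of each depth, and let
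$H=|S\cap\Gamma|$. By the above, $\E H=|S|/(2N+1)$ and
\[
\E H^2\le\Big(1+4\sum_{r=1}^N\frac1r\Big)\E H\le(5+4\log N)\,\E H .
\]
The Cauchy--Schwarz inequality gives $|S|\le C_N\PP(H>0)$.

Given $\Phi\ge0$ on $\N^2$, choose a maximizer of $\Phi$ at each depth. Apply
the last bound to the set of those maximizers at which $\Phi>y$, and integrate
over $y>0$. We obtain
\[
\sum_{k=1}^N\max_{|\kappa|=k}\Phi(\kappa)\le
C_N\,\E\max_{\kappa\in\Gamma}\Phi(\kappa),
\]
where an empty maximum is $0$. Take $\Phi(\kappa)=|E_\kappa f(x)|^2$ and
integrate in $x$. For each $\Gamma$ the family $(E_\kappa f)_{\kappa\in\Gamma}$
is an ordinary martingale, so Doob's $L^2$ inequality finishes the proof.
\end{proof}

The next lemma shows that pooling cannot favor very elongated cells.

\begin{lemma}\label{L3}
Let $d=2$ and $M=\infty$. If $|\kappa|=k$ and $\min_i\kappa_i<k/8$, then
$\int W_\kappa\,d\mu\le(2/3)^{\lfloor k/8\rfloor}$.
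\end{lemma}

\begin{proof}
Say $\kappa_1<k/8$. Put $t=\lfloor k/8\rfloor$, $\kappa'=\kappa+(t,-t)$ and
$\kappa''=\kappa+(t,0)$. For $a+1\le k/4$ we have
$\binom ka/\binom k{a+1}\le1/3$, so $p_\kappa\le3^{-t}p_{\kappa'}$. Also
$D(x)\ge p_{\kappa'}\mu(A_{\kappa''}(x))$. Each cell of shape $\kappa$ contains
$2^t$ cells of shape $\kappa''$. Hence
\[
\int W_\kappa\,d\mu\le3^{-t}\int\frac{\mu(A_\kappa(x))}{\mu(A_{\kappa''}(x))}
\,\mu(dx)\le(2/3)^t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For $d=1$ we have $T_k=E_km$, and \eqref{sparse} follows from \eqref{mart}.
Let $d=2$. Put $g_j=E_{(2^j,2^j)}m$ and $f_j=g_{j+4}-g_j$. Martingale
increments are orthogonal, so $\sum_j\|f_j\|^2\le4$.

Let $2^{j+3}\le k<2^{j+4}$. If $|\kappa|=k$ and $\min_i\kappa_i\ge k/8$, then
both coordinates of $\kappa$ lie in $[2^j,2^{j+4}]$, and so
$E_\kappa m=g_j+E_\kappa f_j$. Consequently
\[
|T_k-m|\le|g_j-m|+2\sum_{\min_i\kappa_i<k/8}W_\kappa+\xi_k,\qquad
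\xi_k=\max_{|\kappa|=k}|E_\kappa f_j| .
\]
The first term tends to $0$ in $L^2(\mu)$ by \eqref{mart}. So does the second,
by Lemma \ref{L3} and because it is bounded by $2$. Lemma \ref{L2} with
$N=2^{j+4}$ gives
\[
\sum_{k\ge8}\frac{\|\xi_k\|^2}{k\log k}\le C\sum_j\|f_j\|^2<\infty .
\]
This proves \eqref{sparse}.

Since $\sum1/(k\log k)$ diverges, we get $\inf_k\|T_k-m\|=0$. Hoeffding's
inequality and a union bound on the validation sample yield
\[
\E\|\tm_{n,\hat k}-m\|^2\le\min_{k\le n}\E\|\tm_{n,k}-m\|^2
+C\sqrt{\frac{\log(n+1)}n}.
\]
By Lemma \ref{L1}, the upper limit of the right side is at most $\|T_k-m\|^2$
for every fixed $k$. It is therefore $0$.
\end{proof}

\subsection{Three or more dimensions}

The rest of the article proves Theorem \ref{T3}. Fix an integer
$Q\ge16/\delta$. The distribution is the uniform mixture of $Q$ components,
indexed by $q=1,\dots,Q$, with feature laws $\mu_q$. At each depth we show
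failure on all but three of them. Put
\[
b=\frac1{8Q},\qquad c_q=\frac14+4(q-1)b,\qquad N_j=2^{b(j+q/Q)}\quad(j\ge j_0).
\]
The digit positions in $(N_j,N_{j+1}]$ form \emph{block} $j$. Dependence on
$q$ is mostly suppressed. All constants, and all bounds called polynomial in
$j$, depend only on $d$ and $Q$. The integer $j_0$ is taken sufficiently large
in terms of $d$, $Q$ and $\delta$.

\subsubsection*{Step 1. A measure that flattens the multinomial weights}
For integers $a\ge1$ let
\[
h(a)=\begin{cases}0,&a\le Q,\\ c_q,&Q<a\le N_{j_0},\\
c_q+\log_2(N_{j+1}/a),&a\text{ in block }j,\end{cases}
\qquad r(a)=\Big\lfloor\sum_{t=1}^ah(t)\Big\rfloor ,
\]
and let $r(0)=0$. Call the position $a$ \emph{free} if $r(a)>r(a-1)$. For
$a>Q$ we have $h(a)\in[c_q,c_q+b]\subset[1/4,3/4]$. So any four consecutive
positions after $Q$ include a free one and one that is not free.

The reference measure $\beta$ has independent fair digits at the free
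positions of all coordinates. In every coordinate, the digit at position $q$
is $1$ and the remaining digits are $0$. Each cell of shape $\kappa$ charged by
$\beta$ has mass $\beta_\kappa=2^{-\sum_ir(\kappa_i)}$. We claim that
\begin{equation}\label{flat}
p_\kappa\beta_\kappa\le2^dp_{\kappa^*}\beta_{\kappa^*}\qquad\text{if }
|\kappa|=|\kappa^*|\text{ and }\kappa^*\in[N_j,N_{j+1}]^d .
\end{equation}
Indeed, $h(a)+\log_2a$ is nondecreasing, and it is constant on each block. So
$\psi(a)=\sum_{t=1}^a(h(t)+\log_2t)$ is convex on $\N$ and affine on the
integers of $[N_j,N_{j+1}]$. Comparison with that supporting line gives
$\sum_i\psi(\kappa_i)\ge\sum_i\psi(\kappa_i^*)$. The claim follows, because
$2^{-\psi(a)}\le2^{-r(a)}/a!\le2^{1-\psi(a)}$.

\subsubsection*{Step 2. Random marks}
To block $j$ attach the quantities
\[
J=j^3,\qquad\Lambda=\{0,\dots,J\}^d,\qquad V=|\Lambda|,\qquad G=3jV .
\]
The elements of $\Lambda$ are \emph{sites}, and
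$\Lambda_u=\{\ell\in\Lambda:|\ell|=u\}$ is \emph{level} $u$. We mark sites
independently in all blocks and all levels $1\le u\le dJ-1$. With probability
$j^{-5}$ the level is \emph{full}, meaning that all its sites are marked.
Otherwise one uniformly chosen site is marked. Each of these levels has at
least two sites, so the marks show whether it is full. We have
\begin{equation}\label{rare}
\PP(\text{some block }j'\ge j\text{ has a full level})\le C/j .
\end{equation}
Let $\omega_\ell\in\{0,1\}$ indicate that $\ell$ is marked. Every possible
configuration $\omega$ of block $j$ has probability at least
$(j^{-5}/V)^{dJ}\ge2^{-V}$.

We shall multiply the mass of the cells associated with site $\ell$ by about
$2^{Z_\ell}$, where
\[
Z_\ell=G\Big(2^d\binom{|\ell|+d}{d}+\omega_\ell\Big).
\]
Set $Z_\ell=0$ if some $\ell_i=-1$. For $\ell\in\Lambda$ define
\[
z_\ell=\sum_{e\in\{0,1\}^d}(-1)^{|e|}Z_{\ell-e},
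\qquad\text{so that}\qquad\sum_{\ell'\le\ell}z_{\ell'}=Z_\ell .
\]
If $\ell$ has $t$ nonzero coordinates, the binomial term contributes
$G2^d\binom{|\ell|+d-t}{d-t}\ge G2^d$ to $z_\ell$. The marks contribute at
least $-G2^d$. Thus $Z$ is nondecreasing, and $z_\ell$ is an integer with
\[
0\le z_\ell\le Z_\ell\le R:=G\Big(2^d\binom{dJ+d}{d}+1\Big).
\]
Note that $z_\ell$ depends only on the marks at the sites $\ell'\le\ell$.

\subsubsection*{Step 3. Writing the marks into the digits}
Put $s=4VR$ and $w=\lfloor(N_{j+1}-N_j)/(J+3)\rfloor$. The numbers $V,R,s$ are
polynomial in $j$, whereas $w$ grows exponentially. Let $P_t=P_0+tw$ for
$0\le t\le J$. The integer $P_0\in[N_j+w,N_j+2w]$ is chosen in Step 4.

A \emph{check} is a set of $d$ free digits, one in each coordinate. Its parity
is the sum of these digits modulo $2$. To each site $\ell$ we assign
\begin{itemize}
\item one \emph{mark check}, whose digit in coordinate $i$ has its position in
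$(P_{\ell_i}-s,P_{\ell_i}]$;
\item $R$ ordered \emph{mass checks}, whose digits in coordinate $i$ have
their positions in $(P_{\ell_i},P_{\ell_i}+s]$.
\end{itemize}
The intervals $(P_t-s,P_t]$ and $(P_t,P_t+s]$ are disjoint and lie in block
$j$. Each contains at least $VR$ free positions. We may therefore take all the
checks to be disjoint.

Given the marks, impose the following constraints for every $\ell$. The mark
check of $\ell$ has parity $\omega_\ell$, and the first $z_\ell$ mass checks of
$\ell$ have parity $0$. Draw the digits of each constrained check uniformly
subject to its parity, and all other digits as under $\beta$, independently.
This defines $X$ and its law $\mu_q$.

Let $\zeta$ be the parity of the $d$ digits at the last free position not
exceeding $N_{j_0}$. Let $F$ be the total number of full levels in all blocks,
which is finite by \eqref{rare}. Set
\[
Y=(-1)^{\zeta+F}.
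\]
The point $X$ determines $q$, $\zeta$ and the marks, so the mixture is
noiseless. If $k\ge dQ$, every shape of depth $k$ reads the first $Q$ digits
of some coordinate. Each cell is then charged by at most one component, and on
component $q$ we may compute $T_k$ from $\mu_q$ alone.

Any $d-1$ digits of a check are independent and fair. So a constraint affects
the mass of a cell only when all its digits are read. It then doubles the mass
if it is satisfied, and makes it zero otherwise. The blocks are independent.
Hence, for $\mu_q$-almost every $x$,
\begin{equation}\label{prod}
\mu_q(A_\kappa(x))=\beta_\kappa\prod_{j\ge j_0}\rho^j_\kappa(x),\qquad
\rho_\kappa^j(x)=\sum_\omega\PP(\omega)\,2^{\gamma(\kappa,\omega)}
\chi(\kappa,\omega,x).
\end{equation}
Here $\omega$ runs over the configurations of block $j$. The number
$\gamma(\kappa,\omega)$ counts the constraints imposed by $\omega$ that
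$\kappa$ reads in full, and $\chi$ indicates that $x$ satisfies all of them. In
particular $\rho^j_\kappa=1$ if $|\kappa|\le dN_j$.

In block $j$ define $\ell(\kappa)$ by
$\ell(\kappa)_i=\max\{t\le J:P_t\le\kappa_i\}$, with value $-1$ if
$\kappa_i<P_0$. The shape $\kappa$ reads in full the mark checks of all the
sites $\ell\le\ell(\kappa)$. It reads in full no mass check of any other site.
Thus every configuration contributing to \eqref{prod} agrees with that of $x$
at the sites $\ell\le\ell(\kappa)$, and has $\gamma\le V+Z_{\ell(\kappa)}$.
Here and below $Z$ is evaluated at the configuration of $x$. That configuration
always contributes, and we conclude that
\begin{align}
2^{-V}\le\rho^j_\kappa(x)&\le2^{Z_{\ell(\kappa)}+V},\label{up}\\
\rho^j_\kappa(x)&\ge2^{Z_{\ell}-V}\quad\text{if }\ell\in\Lambda\text{ and }
\kappa_i\ge P_{\ell_i}+s\text{ for all }i.\label{low}
\end{align}

\subsubsection*{Step 4. The population estimator}
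Call $k\ge1$ an \emph{edge depth} for $q$ if $b^{-1}\log_2(k/d)$ is within
$1/(3Q)$ of $\mathbb Z+q/Q$. Each $k$ is an edge depth for at most one $q$. The
\emph{transition depths} of block $j$ are the integers within $ds$ of one of
the numbers $dP_0+uw$, $0\le u\le dJ$.

We choose the integers $P_0$ in order of increasing $j$, and for each $j$ in
order of increasing $q$. Each is chosen so that the new set of transition
depths misses all the earlier ones. The new set and the union of the earlier
ones have sizes polynomial in $j$. So only polynomially many values of $P_0$
are excluded, out of at least $w$, and the choice is possible.

Call $k$ \emph{regular} for $q$ if it is neither an edge depth nor a
transition depth of that component. Every $k\ge0$ is regular for at least
$Q-2$ components. Write $\|\cdot\|_q$ for the norm of $L^2(\mu_q)$.

\begin{lemma}\label{L4}
Let $k$ be regular for $q$. If $k<dN_{j_0}$, then $\|T_k\|_q=0$. If
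$dN_j\le k<dN_{j+1}$ with $j\ge j_0$, then $\|T_k+m\|_q^2\le C/j$.
\end{lemma}

\begin{proof}
In the first case $k/d\le2^{-b/(3Q)}N_{j_0}<N_{j_0}-4$. So every shape of
depth $k$ misses one of the digits that define $\zeta$. Flipping that digit
preserves $\mu_q$ and the cell, and it reverses $Y$. Hence $m$ has
$\mu_q$-integral zero over every cell. This proves the claim for $k\ge dQ$. For
$k<dQ$ the same argument applies to all the components at once.

In the second case write $k=dP_0+uw+v$ with $0\le v<w$. Since $k$ is not an
edge depth, $\theta\le u/(dJ)\le1-\theta$ for a constant $\theta>0$. Every
choice of $\ell_1,\dots,\ell_{d-1}$ within $\theta J/d$ of $u/d$ then extends
to a site of level $u$. Therefore
\begin{equation}\label{big}
|\Lambda_u|\ge cJ^{d-1}\ge cj^6
\end{equation}
for a constant $c>0$. This is where $d\ge3$ is needed. Since $k$ is not a
transition depth, $ds<v<w-ds$.

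Fix a point $x$ that has no full level in the blocks $j'\ge j$, and whose
marked site $\ell^*\in\Lambda_u$ has at least two nonzero coordinates. By
\eqref{rare} and \eqref{big}, the other points have $\mu_q$-measure at most
$C/j$. It suffices to prove that $|T_k(x)+m(x)|\le C/j$.

\emph{The weight concentrates on the shapes with $\ell(\kappa)=\ell^*$.}
Put $\kappa^*_i=P_{\ell_i^*}+s$ for $i\ge2$, and
$\kappa_1^*=P_{\ell_1^*}+v-(d-1)s$. Then $|\kappa^*|=k$ and
$\kappa^*\in[N_j,N_{j+1}]^d$, and \eqref{low} applies to $\kappa^*$ with
$\ell=\ell^*$.

Let $|\kappa|=k$ and $\ell(\kappa)\ne\ell^*$. Either $\ell(\kappa)$ has a
coordinate $-1$, or it lies on a level below $u$, or it is an unmarked site of
level $u$. In each case $Z_{\ell(\kappa)}\le Z_{\ell^*}-G$. By \eqref{up} and
\eqref{low},
\[
\rho^j_\kappa(x)\le4^V2^{-G}\rho^j_{\kappa^*}(x).
\]
The shape $\kappa^*$ reads each earlier block $j'$ entirely. As $Z$ is
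nondecreasing, the same two bounds give
$\rho^{j'}_\kappa(x)\le4^V\rho^{j'}_{\kappa^*}(x)$. For later blocks both
factors equal $1$. With \eqref{flat} and \eqref{prod} we get
\[
W_\kappa(x)\le\frac{p_\kappa\,\mu_q(A_\kappa(x))}
{p_{\kappa^*}\mu_q(A_{\kappa^*}(x))}\le2^d4^{jV}2^{-G}=2^{d-jV}.
\]
There are at most $(k+1)^d\le2^{Cj}$ shapes. So the total weight of those with
$\ell(\kappa)\ne\ell^*$ is at most $1/j$.

\emph{The remaining shapes predict the wrong sign.}
Let $|\kappa|=k$ and $\ell(\kappa)=\ell^*$. Then
\[
P_{\ell_i^*}\le\kappa_i\le P_{\ell_i^*}+v<P_{\ell_i^*}+w-s
\qquad\text{for all }i .
\]
Hence $\kappa$ reads the digits of $\zeta$, all the earlier blocks, and
nothing of the later blocks. In block $j$, the checks it reads in full are the
mark checks of the sites $\ell\le\ell^*$ and some mass checks of those sites.
The constraints on these checks depend only on
$(\omega_\ell)_{\ell\le\ell^*}$. By \eqref{prod} and Bayes' rule, conditioning
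on $X\in A_\kappa(x)$ therefore affects the marks of block $j$ exactly as
conditioning on these values does.

We examine the levels of block $j$ under this conditional law.
\begin{itemize}
\item A level $1\le u'<u$ contains at least two sites $\ell\le\ell^*$, because
$\ell^*$ has two nonzero coordinates. One of them is unmarked for $x$. So this
level is not full.
\item On level $u$ we learn only that $\ell^*$ is marked. By \eqref{big}, the
conditional probability that this level is not full is at most
$j^5/|\Lambda_u|\le C/j$.
\item The higher levels, like the later blocks, keep their original law. By
\eqref{rare}, none of them is full, except with probability $C/j$.
\end{itemize}
Thus $F(X)=F(x)+1$ and $\zeta(X)=\zeta(x)$ with conditional probability at
least $1-C/j$. It follows that $|E_\kappa m(x)+m(x)|\le C/j$, which completes
the proof.
\end{proof}

\subsubsection*{Step 5. All depths simultaneously}

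\begin{proof}[Proof of Theorem \ref{T3}]
Let $|\kappa|=k\in[dN_j,dN_{j+1})$ with $j\ge j_0$. By construction,
\[
c_qk-C\le-\log_2\beta_\kappa\le(c_q+b)k .
\]
By \eqref{up}, the binary logarithm of the product in \eqref{prod} has
absolute value at most $j(V+R)$. This is polynomial in $j$, while $k$ is
exponential in $j$. Since $j_0$ is large, for $\mu_q$-almost every $x$,
\[
2^{-(c_q+3b/2)k}\le\mu(A_\kappa(x))\le(k+1)^{-d}\,2^{-(c_q-b/2)k}.
\]
For every $k\ge dN_{j_0}$, Lemma \ref{L1} now gives
\begin{align}
\E\|\tm_{n,k}-T_k\|_q^2&\le32\cdot2^{-bk/2}
&&\text{if }\log_2n\ge(c_q+2b)k,\label{many}\\
\E\|\tm_{n,k}\|_q^2&\le2^{-bk/2}
&&\text{if }\log_2n\le(c_q-b)k.\label{few}
\end{align}

Fix $n$. Call $k$ \emph{admissible} for $q$ if it is regular for $q$ and, in
addition, either $k<dN_{j_0}$ or one of \eqref{many}, \eqref{few} applies. The
intervals $(c_q-b,c_q+2b)$ are disjoint. Hence every $k$ is admissible for at
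least $Q-3$ components. Put $\phi_{k,q}=-m$ in case \eqref{many} and
$\phi_{k,q}=0$ in the other two cases, and let
\[
\Delta_q=\sup\{\|\tm_{n,k}-\phi_{k,q}\|_q:\ k\text{ admissible for }q\}.
\]
By Lemmas \ref{L1} and \ref{L4}, together with \eqref{many} and \eqref{few},
\[
\E\Delta_q\le\sqrt{C/j_0}+\sum_{k\ge dN_{j_0}}6\cdot2^{-bk/4}
+\sum_{k<dN_{j_0}}\sqrt{32\,Q\,2^k/n}.
\]
For $j_0$ large enough, this gives $\limsup_n\E\Delta_q\le\delta/8$ for all
$q$.

If $k$ is admissible for $q$, then $\|\tm_{n,k}-m\|_q\ge1-\Delta_q$, and so
$\|\tm_{n,k}-m\|_q^2\ge1-2\Delta_q$. Averaging over the components,
\[
\inf_{k\ge0}\|\tm_{n,k}-m\|^2\ge1-\frac3Q-\frac2Q\sum_q\Delta_q .
\]
Taking expectations proves the first statement.

Finally, let $k_n\to\infty$ with $k_n\le\lceil\log_2n\rceil$. As $c_q+2b<3/4$,
case \eqref{many} applies to every $q$ once $n$ is large. On each component
for which $k_n$ is regular we have $\|\tm_{n,k_n}-m\|_q\ge2-\Delta_q$. There
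are at least $Q-2$ such components, so
\[
\|\tm_{n,k_n}-m\|^2\ge4-\frac8Q-\frac4Q\sum_q\Delta_q .
\]
Since $Q\ge16/\delta$, the second statement follows.
\end{proof}

\end{document}
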